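# Breakpoint Policies in Two-Action Graphical Games on Caterpillars: A Tight Quasipolynomial Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming for two-action graphical games on trees passes along each edge a subset of the unit square, called the best response policy. It is enough to pass a *breakpoint policy*, which is a path across the square inside this set. Elkind, Goldberg and Goldberg showed that breakpoint policies of linear size exist on paths, and that exponential size can be necessary on trees of pathwidth 2. We determine the growth rate for the trees in between, the caterpillars, and find that it is neither polynomial nor exponential. In every two-action game on an $n$-vertex caterpillar rooted at an end of its spine, every vertex has a breakpoint policy with $n^{O(\log n)}$ segments. Some games require $n^{\Omega(\log n)}$ segments, even polymatrix games of maximum degree 3. The same two bounds settle a problem of Elkind et al. about repeatedly cutting and shifting a segment in the plane. The upper bound is an existence theorem; we do not bound the time needed to find the policy.

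**Keywords:** graphical games, Nash equilibrium, best response policy, caterpillar

## 1. INTRODUCTION

In a graphical game, the players are the vertices of a graph, and each payoff depends only on a player's own action and those of its neighbours. For two-action games on trees, Kearns, Littman and Singh [8] compute equilibria by having each vertex report to its parent which pairs of their strategies can be extended to an equilibrium of its subtree. This report, the *best response policy*, can be exponentially large.

Littman, Kearns and Singh [9] proposed to keep just one path through the policy. Their rule for choosing the path was shown to be incorrect by Elkind, Goldberg and Goldberg [5], who gave the right definition of a *breakpoint policy*. In this paper we ask how much can be saved by this kind of trimming, when it is done as well as possible.

### 1.1 Background

Two extreme cases are understood. On a path, there are breakpoint policies of linear size [5, Theorem 6]. On some trees of pathwidth 2, the best response policy is a single curve of exponential size, and trimming saves nothing [5, Lemma 3].

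The remaining trees of pathwidth 1 are the caterpillars. For these, [5] reports an exponential best response policy that nevertheless contains a short path, and leaves open whether a path of polynomial size always exists. It isolates the difficulty in a geometric question [5, Problem 1]. Start with a segment. Repeatedly cut the plane along an axis-parallel line, slide one side along that line, and reconnect the severed segments. Can $n$ such operations leave no path with polynomially many turns between the two original endpoints?

Later work on trees has gone in other directions. For example, [6] selects good equilibria when the policies have polynomial size, and Deligkas, Fearnley and Savani [4] prove PPAD-hardness for caterpillars with twenty actions per player. We know of no superpolynomial lower bound, and no subexponential upper bound, for the shortest breakpoint policy on a two-action caterpillar.

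### 1.2 Our Results

Our main result is that trimming always brings a policy on a caterpillar down to quasipolynomial size.

**THEOREM 1.** *Consider a two-action graphical game on an $n$-vertex caterpillar of any degree, with spine length $m\ge2$, rooted at an end of the spine. Every vertex has a valid breakpoint policy with $n^{O(\log m)}$ segments.*

The full policy can have $2^{\Omega(n)}$ segments (see Section 3.2), so the saving can be very large. In particular, the exponential example of [5] has no counterpart on these caterpillars. On the other hand, Theorem 1 is tight up to the constant in the exponent.

**THEOREM 2.** *For all integers $k\ge1$ and $q\ge2$, there is a two-action polymatrix game on a caterpillar with spine length $3^k$ and at most $q3^k$ leaves, in which every valid breakpoint policy of the last spine vertex has at least $q^k$ segments.*

*There is also such a game with maximum degree 3, at most $4\cdot9^k$ vertices, and integer payoffs of $O(k3^k)$ bits, in which every such policy has at least $3^{k^2}$ segments.*

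The first part gives $n^{\Omega(\log m)}$ for $3\le m\le\sqrt n$, and the second gives $n^{\Omega(\log n)}$ with bounded degree. Hence the breakpoint-policy algorithm of [5] is not polynomial on pathwidth 1, however it chooses its policies. Both theorems concern the size of policies, and neither restricts algorithms that find an equilibrium in some other way.

We also obtain the answer to the geometric question.

**THEOREM 3.** *After any $n\ge2$ cut-and-shift operations on a segment, its endpoints are joined by a path with $n^{O(\log n)}$ segments. For some sequences of at most $n$ operations, every such path has $n^{\Omega(\log n)}$ segments.*

The same growth rate is known for the number of breakpoints in parametric shortest paths. There the upper bound is due to Gusfield [7] and the lower bound to Carstensen [3]; see also Mulmuley and Shah [10]. Our recurrences have the same shape as theirs: we halve the instance for the upper bound and triple it for the lower bound. We know of no reduction between the problems, and there is no convexity to exploit in ours.

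Section 3 proves the lower bounds. Section 4 proves a general theorem about shortening curves, and Section 5 derives the upper bounds from it.

## 2. PRELIMINARIES AND NOTATION

**Games.** Every player has actions 0 and 1, and a strategy is the probability of playing 1. A player's *advantage* is its expected payoff from 1 minus its expected payoff from 0. This is a multilinear function of its neighbours' strategies, and every such function can occur. Affine advantages can be realized by a *polymatrix* game.

A caterpillar consists of a path $V_1,\dots,V_m$, called the *spine*, and leaves attached to it. As in [5], there is an additional root $V_{m+1}$, here adjacent to $V_m$. A *conditional equilibrium* is a profile in which every player except the root plays a best response.

*Definition 1.* The *best response policy* $\mathcal B$ of $V_m$ is the set of pairs $(w,v)$ of strategies of $V_{m+1}$ and $V_m$ that occur in conditional equilibria. A *valid breakpoint policy* is a non-self-intersecting rectilinear path in $\mathcal B$ from $w=0$ to $w=1$.

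The policy of $V_k$ is defined by treating $V_{k+1}$ as the root, and a leaf has a breakpoint policy with at most three segments. So it suffices to study $V_m$.

We use two elementary facts.

- **(P1)** If a connected set is a union of $N$ closed axis-parallel segments, then any two of its points are joined within it by a non-self-intersecting path with at most $N$ segments.
- **(P2)** A bounded sequence of rectilinear paths with at most $N$ segments has a subsequence converging to such a path, possibly with self-intersections.

**Cuts.** Let $H(s)$ be $\{0\}$ for $s<0$, $[0,1]$ for $s=0$, and $\{1\}$ for $s>0$.

*Definition 2.* The *vertical cut* with threshold $\theta$ and shift $\delta$ sends $(x,y)$ to all the points $(x,y+\delta t)$ with $t\in H(x-\theta)$. *Horizontal cuts* are defined by exchanging the coordinates. A *scheme* is a sequence of cuts divided into $m$ possibly empty *rounds*, with vertical cuts in odd rounds and horizontal cuts in even rounds. We write $S(A)$ for the image of a set $A$ under a scheme $S$.

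This is the operation of [5, Problem 1]. A point on the cut line becomes the segment that reconnects its two copies. When we follow an endpoint of the original segment and it falls on a cut line, we take $t=0$.

The image of $(x_1,0)$ is described by the recurrence

$$x_0=0,\qquad x_{k+1}=x_{k-1}+\sum_{(\theta,\delta)\text{ in round }k}\delta\,t_{\theta,\delta},\qquad t_{\theta,\delta}\in H(x_k-\theta).\tag{1}$$

The final point has coordinates $x_m$ and $x_{m+1}$, and the one with odd index is horizontal. Distances in the plane are measured in the maximum norm.

## 3. A SUPERPOLYNOMIAL BREAKPOINT POLICY

Let $X$ be the horizontal axis. For a scheme $S$, put $\rho=\rho(S)=1+\sum(|\theta|+|\delta|)$, where the sum is over all its cuts.

Every point moves by less than $\rho$. Points of $X$ with $x>\rho$ stay to the right of all vertical cut lines, and those with $x<-\rho$ stay to the left. So $S(X)$ lies in the strip $|y|<\rho$, and in each of the half-planes $x>2\rho$ and $x<-2\rho$ it is a horizontal ray.

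A *traversal* is a rectilinear path in $S(X)$ from $x\le-3\rho$ to $x\ge3\rho$. Let $\operatorname{cost}(S)$ be the least number of maximal vertical segments in a traversal.

### 3.1 Running Many Copies of a Scheme

If a cut crosses two strands whose distance is less than its shift, the reconnecting segments overlap and create a shortcut. We avoid this by keeping $q$ small copies of a scheme far apart. Before each round we line the copies up, so that one cut serves all of them.

**LEMMA 1.** *Let $q\ge2$, and let $S$ be a scheme with integer parameters, $m$ rounds and at most $qm$ cuts. There is a scheme $S'$ with integer parameters, $3m$ rounds and at most $3qm$ cuts such that*
$$\operatorname{cost}(S')\ge q\operatorname{cost}(S),\qquad \rho(S')\le q^{O(m)}\rho(S).$$

PROOF. We first build an auxiliary scheme, the *frame*, under which $X$ remains a simple curve. Place markers $p_i=(i,0)$ on $X$ for $i=1,\dots,q$.

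Call the curve *$x$-ordered* if for each $i<q$ there is a vertical line with the following properties.

- It avoids the markers and meets the curve in exactly one point, which is interior to a horizontal segment.
- The part of the curve to its left is an initial part, containing the markers $p_1,\dots,p_i$ and no others.

Define *$y$-ordered* in the same way, with horizontal lines, vertical segments, and "below" in place of "left". Initially the curve is $x$-ordered.

Given an $x$-ordered curve, cut along its $q-1$ lines. Whatever the shifts, the curve remains simple. It also remains $x$-ordered, as slightly displaced lines show. We use two choices of shifts.

- *Align.* Choose the shifts so that all markers end at the same height.
- *Spread.* If all corners and markers have coordinates in $[-D,D]$, use shift $3D$ for every cut. The $q$ parts of the curve now occupy disjoint ranges of heights, in increasing order. A horizontal line between consecutive ranges meets only one reconnecting segment, so the curve becomes $y$-ordered.

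The same two operations apply to a $y$-ordered curve with the coordinates exchanged. The unbounded rays cause no difficulty, since the left ray is in the first part and the right ray is in the last.

The frame has two rounds for each round of $S$. For a vertical round of $S$, it spreads with vertical cuts and then aligns with horizontal cuts. This leaves a $y$-ordered curve with all markers on one vertical line. For a horizontal round of $S$, it does the reverse. This leaves an $x$-ordered curve with all markers on one horizontal line.

If corners and markers have integer coordinates, the next cut lines can be taken at half-integers. We may therefore keep everything integral by doubling the scale of the whole frame before each round. Each round multiplies $D$ by $O(q)$. Finally, we multiply the scale by $20\rho$, where $\rho=\rho(S)$. All corners, markers and cut lines of the frame then lie on the grid of spacing $20\rho$.

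To obtain $S'$, insert each round of $S$ after its two frame rounds. If the frame has aligned the markers at coordinate $c$, replace each cut $(\theta,\delta)$ of the inserted round by $(c+\theta,\delta)$. The directions of the rounds alternate. The number of cuts is at most $qm+2(q-1)m$, and $\rho(S')\le q^{O(m)}\rho$.

It remains to bound the cost. Fix $i$. Let $A$ be the part of $X$ within $10\rho$ of $p_i$, and let $A^-$ and $A^+$ be the closed half-lines on its two sides.

*The image of $A$.* Use coordinates centred at the current position of $p_i$ under the frame alone. The inserted cuts then act exactly as the cuts of $S$. The image of $A$ stays within $11\rho$ of the origin, so every frame cut translates it rigidly. Thus, in these coordinates,
$$S'(A)=S([-10\rho,10\rho]\times\{0\}).$$
This set consists of a *core* $C$, where $|x|\le3\rho$, and two horizontal segments $N^-$ and $N^+$ attached on its left and right.

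*The images of $A^\pm$.* We claim that these stay within $\rho$ of their images under the frame alone. An inserted cut increases the distance by at most $|\delta|$, so it suffices to show that a frame cut does not increase it.

Let $Q$ be the current frame image of $A^-$ or $A^+$, and let $z$ be within $\varepsilon\le\rho$ of a point $z'\in Q$. If $z$ and $z'$ are strictly on the same side of the cut line, they move together. Otherwise both are within $\varepsilon$ of the line. By the grid spacing, $z'$ is then on the unique segment that crosses the line, and the crossing point belongs to $Q$. The point $z$ is within $\varepsilon$ of that crossing point. So every image of $z$ is within $\varepsilon$ of the reconnecting segment. This proves the claim.

The frame images of $A^-$ and of the half-line to the right of $p_i$ are at distance at least $10\rho$. The set $C\cup N^+\cup S'(A^+)$ lies within $3\rho$ of the latter image. Hence it is disjoint from $S'(A^-)$, and the symmetric statement holds for $S'(A^+)$.

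Consequently, $S'(A^-)\cup N^-$ and $S'(A^+)\cup N^+$ are disjoint closed sets, and each meets $C$ only at the corresponding end of $C$. Every traversal of $S'(X)$, prolonged along the rays if necessary, therefore crosses $C$ from one end to the other. It uses at least $\operatorname{cost}(S)$ vertical segments in doing so. The $q$ cores are disjoint, and the lemma follows. □

A single vertical cut with shift 1 has cost 1. Applying Lemma 1 to it $k$ times gives the following.

**COROLLARY 1.** *For all $k\ge1$ and $q\ge2$, there is a scheme with integer parameters, $3^k$ rounds, at most $q3^k$ cuts, cost at least $q^k$, and $\log\rho=O(3^k\log q)$.*

Take $q=3^k$, and apply this scheme to $[-5\rho,5\rho]\times\{0\}$. Every path between the images of the endpoints is a traversal. So at most $9^k$ operations force $3^{k^2}$ segments. After rescaling the segment, this is the lower bound of Theorem 3.

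### 3.2 From Schemes to Games

Given a scheme $S$ with $m$ rounds, define a game as follows. Put $c_k=10\rho k$ and $x_0=0$. If $V_k$ plays $v_k$, write $x_k=c_k(2v_k-1)$.

For each cut $(\theta,\delta)$ of round $k$, attach to $V_k$ a leaf with strategy $t_{\theta,\delta}$ and advantage $x_k-\theta$. Give $V_k$ the advantage
$$x_{k+1}-x_{k-1}-\sum_{(\theta,\delta)\text{ in round }k}\delta\,t_{\theta,\delta}.$$
This is a polymatrix game. When all spine players are indifferent, its equilibrium conditions are exactly (1).

**LEMMA 2.** *Every valid breakpoint policy of $V_m$ in this game has at least $\operatorname{cost}(S)$ segments.*

PROOF. Take a conditional equilibrium in which some spine player is pure, and let $V_j$ be the last one. Suppose that $x_j=c_j$.

If $j\ge2$, then $V_{j-1}$ has positive advantage, because $c_j-c_{j-2}=20\rho$. Thus $x_{j-1}\ge0$, and this also holds for $j=1$. The advantage of $V_j$ is nonnegative, and all later spine players are indifferent. It follows that
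$$x_m+x_{m+1}\ge x_{j-1}+x_j-\sum|\delta|>9\rho.$$
Similarly, $x_j=-c_j$ gives $x_m+x_{m+1}<-9\rho$. So the part of $\mathcal B$ with $|x_m+x_{m+1}|\le9\rho$ is contained in $S(X)$, up to rescaling and naming the axes.

When the root plays 1, the player $V_m$ has positive advantage, and the sum $x_m+x_{m+1}$ exceeds $9\rho$. When the root plays 0, the sum is below $-9\rho$. A breakpoint policy therefore contains a subpath in $S(X)$ along which the sum goes from $-5\rho$ to $5\rho$. Since $|y|<\rho$ on $S(X)$, this subpath is a traversal. □

PROOF OF THEOREM 2. The first part follows from Corollary 1 and Lemma 2. For the second, take $q=3^k$ and insert empty rounds so that no round has more than one cut. This gives at most $2\cdot9^k$ spine vertices, each with at most one leaf, and it changes neither $\rho$ nor the cost. □

The same game shows that full policies can be exponential, as reported in [5]. Start with $[0,2^k]\times\{0\}$. For $i=0,\dots,k-1$, make the vertical cut $(2^{k-i-1},2^i)$ and then the horizontal cut $(2^i-\frac12,-2^{k-i-1})$. The result contains $[0,1]\times\{h\}$ for every $h=0,\dots,2^k-1$. All the corresponding solutions of (1) satisfy $|x_j|\le2\rho$, so they are conditional equilibria of a game with $O(k)$ players.

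## 4. SHORTENING A CURVE OF ORBITS

The upper bounds use one feature of caterpillars. Except at finitely many values of $x_k$, the coordinates $x_{k-1}$ and $x_{k+1}$ determine each other, by a rule that is locally constant in $x_k$.

### 4.1 Chains

*Definition 3.* A *chain* of length $m$ specifies, for each position $k=1,\dots,m$, a finite set $\Theta_k$ of at least two real *thresholds*. A *gap* at $k$ is an open interval between consecutive thresholds. For each gap $J$ at $k$, the chain also specifies an invertible fractional linear map $\varphi_{k,J}$, which we regard as a homeomorphism of the projective line. Put $\Theta_0=\{0\}$ and $K=\sum_{k\ge1}|\Theta_k|$.

An *orbit* is a real vector $(x_0,\dots,x_{m+1})$ with $x_0=0$ such that, for each $k=1,\dots,m$, one of the following holds:

- $x_k\in\Theta_k$;
- $x_k$ lies in a gap $J$, and $x_{k+1}=\varphi_{k,J}(x_{k-1})$.

In the first case, $k$ is a *pin* of the orbit and its *symbol* is the threshold $x_k$. In the second case its symbol is $J$. Position 0 is always a pin. The *word* of an orbit on an interval of positions is its sequence of symbols there. Its *itinerary* is its word on $\{1,\dots,m\}$.

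The chain is *generic* if the following holds.

**(G)** For positions $0\le i<k\le m$ of equal parity, no composition $\varphi_{k-1,J_{k-1}}\circ\cdots\circ\varphi_{i+3,J_{i+3}}\circ\varphi_{i+1,J_{i+1}}$ sends an element of $\Theta_i$ to an element of $\Theta_k$.

**THEOREM 4.** *Let $\gamma$ be a continuous semialgebraic path of orbits of a generic chain. There is a set of at most $(4K)^{5\lceil\log_2m\rceil+1}$ itineraries with the following property. The points $(x_m,x_{m+1})$ of the orbits of $\gamma$ that have these itineraries contain a path joining the two such points given by the ends of $\gamma$.*

For the rest of this section, fix a generic chain and a path $\gamma$.

**LEMMA 3.**

*(a) Consecutive pins $i<k$ of an orbit have opposite parities. The symbols at $i,\dots,k$ determine $x_i,\dots,x_k$.*

*(b) If $i$ is the last pin, the itinerary determines $x_0,\dots,x_i$ and all later coordinates of the same parity as $i$. The other coordinates are invertible fractional linear functions of $x_{i+1}$, determined by the itinerary.*

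*(c) Suppose that an orbit $x$ is a limit of orbits with a common itinerary $\omega$, and that its own itinerary is different. Then the two itineraries differ at exactly one position $k$. There $\omega$ has a gap $J$, and $x_k$ is an endpoint of $J$. Moreover, $k$ is the last pin of $x$. If $i$ is the preceding pin, then $J$ and the symbols of $x$ at $i,\dots,k$ determine $x_i,\dots,x_{m+1}$.*

PROOF. Consecutive pins of equal parity would contradict (G). For the rest of (a), propagate $x_i$ forwards and $x_k$ backwards, two positions at a time. Part (b) follows from (a) and forward propagation.

For (c), let $i$ be the last pin of $\omega$. By (b), a symbol can change only at a position after $i$ of the opposite parity. A change replaces a gap by one of its endpoints. Two changes would contradict (G), because the intervening positions of the same parity as $i$ remain in gaps.

Now (a) determines $x_i,\dots,x_k$, and continuity gives $x_{k+1}=\varphi_{k,J}(x_{k-1})$. There is no later pin, so these values determine all the remaining coordinates. □

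### 4.2 Routes

Since $\gamma$ is semialgebraic, its itinerary changes finitely many times. Choose finitely many *nodes* along it, including its ends, all points of change, and a point between any two of these. The arcs between consecutive nodes are *links*.

By Lemma 3(c), a link either has constant itinerary or is a *transition* at some position $k$. In the second case, one end of the link, its *pinned end*, has an additional last pin at $k$. All other points of the link have the itinerary of its other end.

*Definition 4.* An *$a$-route* is a finite sequence of nodes in which any two consecutive nodes either are the ends of a link, in either order, or agree in all of $x_{a-1},\dots,x_{m+1}$.

The coordinates $x_{a-1},\dots,x_{m+1}$ vary continuously along an $a$-route. An $a$-route is also an $a'$-route for every $a'\ge a$.

**LEMMA 4.** *Let $I=\{a,\dots,b\}\subseteq\{1,\dots,m\}$ have at most $2^d$ positions, and let $\mathcal R$ be an $a$-route. There is a $(b+1)$-route that has the same first and last nodes as $\mathcal R$, uses only nodes of $\mathcal R$, and has at most $(4K)^{5d+1}$ distinct words on $I$.*

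Theorem 4 follows by taking $I=\{1,\dots,m\}$ and letting $\mathcal R$ be the sequence of all nodes of $\gamma$.

We prove Lemma 4 by splitting $I$ into an early half $E=\{a,\dots,j\}$ and a late half $L=\{j+1,\dots,b\}$. Induction will give a route with few words on $E$ and few words on $L$. The difficulty is that the number of pairs of these words might be the product of the two counts. We show that it can be reduced to a polynomial multiple of their sum.

### 4.3 Comparing the Two Halves

Let $G$ be either half. We consider only words on $G$ that belong to some orbit. Two such words are *relatives* if they are equal, or if for some parity they agree at all positions of that parity and have only gaps there. This relation is symmetric.

**LEMMA 5.** *Every word has at most $5K$ relatives.*

PROOF. Fix the gaps at the positions of $G$ of one parity. The coordinates in $G$ of the other parity are then fractional linear functions of the first of them. Their thresholds pull back to at most $K$ points of the projective line. The word is constant at each of these points and on each arc between them, which gives at most $2K$ words. The two parities and the word itself give at most $4K+1$ in total. □

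We compare the halves in the plane of the *middle coordinates* $x_j$ and $x_{j+1}$. One of these has each parity $\pi\in\{0,1\}$.

Let $\eta$ be a word on $G$ without pins. Propagating outwards from the middle with the maps named by $\eta$ expresses each $x_k$, $k\in G$, as a fractional linear function $\psi_{\eta,k}$ of the middle coordinate of the same parity. Define
$$C_\eta^\pi=\bigcap_{k\in G,\ k\equiv\pi}\psi_{\eta,k}^{-1}(\eta_k),\qquad M_\eta^\pi=\bigcup_{k\in G,\ k\equiv\pi}\psi_{\eta,k}^{-1}(\Theta_k).$$
The *cell* of $\eta$ is $C_\eta=C_\eta^0\times C_\eta^1$, and its *grid* is $M_\eta^0\times M_\eta^1$.

An orbit with word $\eta$ has its middle coordinates in $C_\eta$. Each set $C_\eta^\pi$ is open, with boundary contained in $M_\eta^\pi$. The grid has at most $K^2$ points.

Call a pair of pinless words, one on $E$ and one on $L$, *special* if the grid of one meets the closure of the cell of the other.

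**LEMMA 6.** *If $\mathcal E$ and $\mathcal L$ are sets of words on $E$ and $L$, then $\mathcal E\times\mathcal L$ contains at most $K^2(|\mathcal E|+|\mathcal L|)$ special pairs.*

PROOF. Distinct pinless words on the same half have disjoint cells. Indeed, at the position nearest the middle where they differ, their maps $\psi$ agree and their gaps are disjoint.

If $\eta$ and $\zeta$ are on different halves, then (G) gives $M_\eta^\pi\cap M_\zeta^\pi=\emptyset$ for both parities. So a grid point of $\eta$ in the closure of $C_\zeta$ lies in $C_\zeta$ itself. Each grid point thus accounts for at most one special pair. □

Call a transition at $k\in G$ *shallow* if $k$ is the only pin in $G$ of its pinned end, and *deep* otherwise.

For each node of the $a$-route $\mathcal R$, fix one of its occurrences. Define its *walk* by following $\mathcal R$ forwards from there, and stopping at the first of these events.

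1. The end of $\mathcal R$ is reached.
2. The next link is a deep transition in either half.
3. The next link is a shallow transition in a half where the walk has already made a transition of the opposite parity.

Within each half, all transitions made by a walk are shallow and have the same parity. Hence *any two words that a walk visits on the same half are relatives*. In particular, a walk visits at most $25K^2$ words on $I$.

The next lemma is the main step.

**LEMMA 7.** *If a walk stops by rule 3, then some word that it visits on $E$ and some word that it visits on $L$ form a special pair.*

PROOF. Let $G$ be the half that causes the stop, and let $G'$ be the other half. Consider the walk's last transition in $G$ and the transition at which it stops. Both are shallow, and their parities differ. So the first removes a pin and the second adds one. Between them, the word on $G$ is a fixed pinless word $\eta$.

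Call the part of $\mathcal R$ between the two pinned ends, inclusive, the *stretch*. Along the stretch, the middle coordinates vary continuously and stay in the closure of $C_\eta$.

All transitions in $G'$ along the stretch have one parity $\pi$; choose $\pi$ arbitrarily if there are none. Let $Q$ be the end of the stretch whose pin in $G$ has parity $\pi$, and let $P$ be the other end. Write $z$ for the middle coordinate of parity $\pi$, and $y$ for the other one. By continuity,
$$z(Q)\in M_\eta^\pi,\qquad y(P)\in M_\eta^{1-\pi}.$$

We claim that the word $\zeta$ of $Q$ on $G'$ has no pins. If $G=E$, this holds because the pin added in a transition is the last pin. Suppose that $G=L$. There are two cases.

- *The stretch contains a transition in $E$.* Then every word on $E$ along the stretch has at most one pin, of parity $\pi$. Such a pin at $Q$ would give two consecutive pins of parity $\pi$, contrary to Lemma 3(a).
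- *It contains none.* Then the word on $E$ is constant. If it had a pin, Lemma 3(a) would force the pins of $P$ and $Q$ in $L$ to have the same parity, which they do not.

This proves the claim. The walk visits both $\eta$ and $\zeta$, and the middle coordinates of $Q$ lie in $C_\zeta$.

If $y(P)\in C_\zeta^{1-\pi}$, then the point with coordinates $y(P)$ and $z(Q)$ is in the grid of $\eta$ and in $C_\zeta$. The pair is special.

Otherwise, the word of $P$ on $G'$ is not $\zeta$, so the stretch contains a transition in $G'$. Take the one nearest to $Q$. Its pinned end $R$ satisfies $z(R)\in M_\zeta^\pi$.

Also, $y(Q)$ is in the open set $C_\zeta^{1-\pi}$ and $y(P)$ is not. So some orbit $R'$ on the stretch has $y(R')$ on the boundary of that set, and hence in $M_\zeta^{1-\pi}$.

The point with coordinates $y(R')$ and $z(R)$ is in the grid of $\zeta$. It is also in the closure of $C_\eta$, because that closure is a product set containing the middle coordinates of both $R$ and $R'$. Again the pair is special. □

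### 4.4 The Induction

PROOF OF LEMMA 4. A single position has at most $2K$ symbols, so if $|I|=1$ we can use $\mathcal R$ itself. Otherwise, split $I$ into nonempty halves $E$ and $L$ with at most $2^{d-1}$ positions each. Put $N=(4K)^{5(d-1)+1}$.

Apply the induction hypothesis to $\mathcal R$ on $E$, and then to the resulting $(j+1)$-route on $L$. We obtain a $(b+1)$-route $\mathcal R'$, made of nodes of $\mathcal R$, with at most $N$ words on each half. Let $\mathcal E$ and $\mathcal L$ be the sets of relatives of these words. By Lemma 5,
$$|\mathcal E|+|\mathcal L|\le10KN.$$

For each node of $\mathcal R'$, consider its walk along the *original* route $\mathcal R$. All words visited by this walk lie in $\mathcal E$ and $\mathcal L$. Call the node *bad* if its walk stops by rule 2, and *good* otherwise.

*Good nodes.* By Lemma 7, the two words of a good node are relatives of the two words of a special pair in $\mathcal E\times\mathcal L$, or of the two words of the last node of $\mathcal R$. By Lemmas 5 and 6, the good nodes have at most
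$$25K^2(10K^3N+1)\le275K^5N$$
words on $I$.

*Bad nodes.* The walk of a bad node stops at a deep transition. Define the *hub* of the node to be the vector $(x_b,\dots,x_{m+1})$ of the pinned end of that transition.

The last two pins of the pinned end lie in the same half. By Lemma 3(c), the hub is determined by the walk's last word on that half, together with the change made by the transition. That change either adds a pin, in at most $K$ ways, or replaces the last pin by an adjacent gap, in at most two ways. So there are at most
$$(K+2)\cdot10KN\le20K^2N$$
hubs.

*Rerouting.* Scan $\mathcal R'$ from its beginning. On meeting a bad node $u$, let $u'$ be the last bad node of $\mathcal R'$ with the same hub. Replace the part of $\mathcal R'$ from $u$ to $u'$ by the following detour.

- Follow the walk of $u$ to the pinned end of its stopping transition.
- Pass to the corresponding pinned end for $u'$.
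- Follow the walk of $u'$ backwards to $u'$.

The middle step is allowed in a $(b+1)$-route, because the hubs are equal. Resume the scan after $u'$.

The result is a $(b+1)$-route with the required ends, and it uses only nodes of $\mathcal R$. There is at most one detour for each hub, and a detour has at most $2(25K^2+1)\le52K^2$ words on $I$. Every node outside the detours is good. Since $K\ge2$, the total number of words on $I$ is at most
$$275K^5N+1040K^4N\le795K^5N<(4K)^5N.\qquad\square$$

## 5. SHORT BREAKPOINT POLICIES

### 5.1 Games on Caterpillars

We use two standard results.

- Browder's theorem [2]: if $F:[0,1]\times[0,1]^r\to[0,1]^r$ is continuous, then some connected component of $\{(w,z):F(w,z)=z\}$ meets both $w=0$ and $w=1$.
- Any two points in a connected component of a semialgebraic set are joined within it by a continuous semialgebraic path [1, Sections 2.4 and 2.5].

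PROOF OF THEOREM 1. In this proof, $x_k\in[0,1]$ denotes the strategy of $V_k$. Give $V_1$ a fictitious extra neighbour whose strategy is fixed at $x_0=0$, and extend the payoffs of $V_1$ arbitrarily.

*Generic games.* The advantage of a leaf of $V_k$ is affine in $x_k$. After an arbitrarily small perturbation, these functions are nonzero at 0 and 1, and different leaves of $V_k$ have different zeros. Let $\Theta_k$ consist of 0, 1, and the zeros in $(0,1)$. Then $K\le2n$.

If $x_k$ lies in a gap $J$, the leaves of $V_k$ play a pure profile determined by $J$, and $V_k$ is indifferent. Its indifference equation has the form
$$x_{k+1}(B_1x_{k-1}+B_0)=A_1x_{k-1}+A_0.$$
When $A_1B_0\ne A_0B_1$, this says that $x_{k+1}=\varphi_{k,J}(x_{k-1})$ for an invertible fractional linear map. This map is the indifference function of [5].

The four coefficients can be varied freely, and independently for different $k$. Invertibility of any one map, and any one instance of (G), fails only on the zero set of a nonzero polynomial in the coefficients. There are finitely many such conditions. So a further arbitrarily small perturbation gives a generic chain, and the spine coordinates of every conditional equilibrium form an orbit.

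Consider the map that adds to each non-root player's strategy its advantage, and truncates the result to $[0,1]$. Its fixed points, with the root's strategy as parameter, are the conditional equilibria. They form a semialgebraic set. The two results quoted above therefore give a semialgebraic path of conditional equilibria from $x_{m+1}=0$ to $x_{m+1}=1$. Apply Theorem 4 to the spine coordinates of this path.

We next bound the contribution to $\mathcal B$ of one of the resulting itineraries. Let $i$ be its last pin. By Lemma 3(b), one of $x_m,x_{m+1}$ is fixed, and the other is a fractional linear function of $x_{i+1}$.

The equilibrium conditions before position $i$ do not involve $x_{i+1}$. The remaining conditions say that the later coordinates lie in their gaps, that $x_{m+1}\in[0,1]$, and, if $i\ge1$, that $V_i$ plays a best response. The last of these takes one of two forms.

- If $x_i\in\{0,1\}$, it is a linear inequality in $x_{i+1}$.
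- Otherwise, exactly one leaf of $V_i$ is indifferent. Setting that leaf to 0 and to 1 in the advantage of $V_i$ gives two affine functions of $x_{i+1}$. The condition is that their product is nonpositive.

Hence the itinerary contributes $O(m)$ axis-parallel segments. Their closures lie in $\mathcal B$, which is closed. Theorem 4 and (P1) now give a valid breakpoint policy with
$$O(m)\cdot(8n)^{5\lceil\log_2m\rceil+1}$$
segments.

*Arbitrary games.* Approximate the given game by a sequence of generic games. By (P2), a subsequence of their breakpoint policies converges to a rectilinear path from $w=0$ to $w=1$ that satisfies the same bound. Limits of conditional equilibria are conditional equilibria, so this path lies in $\mathcal B$. Finally, (P1) removes any self-intersections. □

### 5.2 Cutting and Shifting

PROOF OF THEOREM 3. The lower bound was proved in Section 3.1. For the upper bound, write the operations as a scheme with $n$ cuts and $m\le n+1$ rounds, applied to $[0,1]\times\{0\}$.

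Increase the thresholds by small amounts. By our convention in Section 2, this does not change the images of the two endpoints. Let $\Theta_k$ consist of the thresholds of round $k$, together with two remote values between which $x_k$ always lies.

On each gap, (1) translates $x_{k-1}$ by a sum of shifts. We may choose the thresholds so that those in one round are distinct, and so that no difference between thresholds at different positions, including position 0, is a sum of shifts. This gives a generic chain with $K=O(n)$.

The solutions of (1) with $x_1\in[0,1]$ form a compact semialgebraic set. This set is connected, by induction on the rounds, since each round is a relation with closed graph and nonempty connected values. So it contains a semialgebraic path between the orbits of the two endpoints.

For a fixed itinerary, all conditions on the free coordinate of Lemma 3(b) are interval conditions. Each itinerary thus contributes at most one segment. Theorem 4 and (P1) give a path with $n^{O(\log n)}$ segments between the images of the endpoints.

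Now let the perturbation tend to zero. The graph of $H$ is closed, so (P2) gives such a path for the original operations. □

## 6. OPEN PROBLEMS

Our proof of Theorem 1 starts from a path of equilibria that may be exponentially long, and it revisits earlier choices when it joins the two halves. Can a breakpoint policy of quasipolynomial size be constructed in quasipolynomial time? In particular, can this be done by a rule that trims each policy once, before seeing the payoffs nearer the root?

The constants in the exponents are far apart. For $n$ cut-and-shift operations, our lower bound is $n^{(\log_3n)/4}$ when $n$ is a power of 9, and our upper bound is $n^{(5+o(1))\log_2n}$. It would be interesting to find the right constant.

Finally, the upper bound relies on a leaf having a unique best response to all but one strategy of its neighbour. A leg of length two can have several potential best responses throughout an interval, and the exponential example of [5] uses a linear number of such legs. How does the size of the shortest breakpoint policy grow with the number of these legs?
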